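# Simplified models as a cure for incomplete learning in Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a simplified model of a finite Markov decision process can guarantee good behavior when the correct, unrestricted model cannot. Our agent has a budget of binary digits for describing transition probabilities, and she fills in whatever she leaves undescribed with an optimistic default. If she treats payoffs as uncertain and the budget is large, then in every finite process all her Berk-Nash equilibria have a loss that is exponentially small in the budget. No identification, trembles or recurrence are needed. If she knows the payoffs, a modified family achieves this for almost every transition function. With uncertain payoffs we also study Bayesian learning. A single prior that penalizes digits leads an agent with any discount factor below one to make, almost surely, $O(\log T)$ mistakes in $T$ periods, provided no true transition distribution is a strictly positive dyadic vector. Every prior that is not singular with respect to Lebesgue measure leads to incomplete learning on a set of environments of positive measure.

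## 1 Introduction

An agent who learns only from her own choices may never discover that she is choosing badly. Since Rothschild (1974), this has been understood as a feature of rational learning with a correctly specified model. Misspecification is usually studied as a second source of error.

Esponda and Pouzo (2021), henceforth EP, accommodate both in a Markov decision process. Their agent simplifies her problem by considering a restricted family of transition functions. In a Berk-Nash equilibrium, she optimizes against the members of the family that best fit the data she generates. Their Proposition 1 shows that equilibrium behavior is optimal if the family is correctly specified and identified. Identification is demanding, because the data must determine her beliefs about actions she never takes. The unrestricted family, which is correct in every environment, does not have this property.

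We ask whether simplification can supply what is missing. *Is there a family, chosen without knowledge of the true transition function, all of whose equilibria are nearly optimal?*

There is. Let the agent entertain the theories that she can write down with a fixed total number of digits. A theory describes the consequences of some state-action pairs and assigns an optimistic default to the others. The fewer pairs it describes, the more precisely it can describe them. Digits spent on an untried action could have improved the fit elsewhere, so a best-fitting theory never spends them. The agent can therefore hold a poor opinion of an action only if she keeps trying it. The required frequency of trials is of the order of her rounding error, which is small when the budget is large.

Theorem 1 turns this observation into a bound on the loss in every equilibrium. When payoffs are treated as uncertain, the bound is uniform over all processes with given sets of states, actions and payoff values, including those in which most states are never visited. Theorem 2 covers an agent who knows the payoff function, for almost every transition function. In the setting of Theorem 1, misspecification is necessary: families whose losses vanish almost everywhere must be correct on a vanishing share of environments (Proposition 2).

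We then consider an agent with uncertain payoffs who updates by Bayes' rule and solves her dynamic problem exactly. The bound of Theorem 1 holds for her long-run average loss, whether or not behavior converges (Theorem 3). If the budget is replaced by a prior that charges for each digit, she makes only logarithmically many mistakes, outside an explicit null set of environments (Theorem 4). This holds even if she is myopic. No prior with an absolutely continuous part can make the average loss vanish almost everywhere, however optimistic it is (Theorem 5).

Incomplete learning by discounting Bayesians is studied by Easley and Kiefer (1988), Brezzi and Lai (2000) and, recently, Kaji, Kandori and Yamamoto (2026). Banihashem et al. (2023) establish it for myopic agents with general correlated priors, and Orseau (2013) for agents with a description-length prior. These failures occur in environments to which the prior gives weight. We show that they can be confined to a Lebesgue null set. Nyarko (1991) and Fudenberg, Romanyuk and Strack (2017) show that misspecification can keep an agent switching actions forever, but they do not derive a performance guarantee from it. Satpathy (2026) studies a different simplification, the pooling of state-action pairs, and finds persistent losses.

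The closest positive results are in adaptive control and reinforcement learning. Borkar and Varaiya (1979) show that maximum likelihood can settle on a model that is right only on the path of play. Kumar and Becker (1982) repair this by biasing the likelihood toward models that promise high payoffs. Our default, and the argument that optimism together with accurate prediction implies good performance, come from the R-max algorithm of Brafman and Tennenholtz (2002); see also Lai and Robbins (1985) and Sunehag and Hutter (2015). Charging for digits is the idea of Rissanen (1978). The control methods just cited alter the rule for estimation or for choice. We leave both rules as they are in EP and alter only the family of models, or the prior. To our knowledge, it has not been shown before that this suffices.

Sections 2 and 3 present the framework and the equilibrium results. Section 4 contains examples, Section 5 treats learning, and Section 6 concludes.

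## 2 Markov decision processes

**Definition 1.** A *Markov decision process* (MDP) consists of

- a finite set of states $S$, with $n=|S|\ge2$, and a map $s\mapsto y(s)$ onto a set of *positions* $Y$;
- a finite set of actions $X$, with $|X|\ge2$;
- a distribution $Q_z\in\Delta(S)$ of the next state for each $z=(y,x)\in Z:=Y\times X$;
- a payoff function $\pi:Z\times S\to[0,1]$ and a discount factor $\delta\in[0,1)$.

The position is the part of the current state that matters for payoffs and transitions. Taking $Y=S$ gives the definition in EP, up to a normalization of payoffs. The initial state is arbitrary.

We call $z$ a *row* and put $N=|Z|$ and $H=1/(1-\delta)$. An *environment* is an element $Q$ of $\mathcal E=\Delta(S)^Z$. "Almost every" refers to normalized Lebesgue measure on $\mathcal E$. A *strategy* is a map $\sigma:Y\to X$, and its rows are the pairs $(y,\sigma(y))$.

For $p\in\Delta(S)$ and $v:Y\to\mathbb R$, let
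$$J_z(p,v)=\sum_{s'}p(s')\{\pi(z,s')+\delta v(y(s'))\}.$$
The value function solves $V(y)=\max_xJ_{(y,x)}(Q_{(y,x)},V)$.

**Definition 2.** The *gap* of $z=(y,x)$ is $\gamma(z)=V(y)-J_z(Q_z,V)$. A row with a positive gap is a *mistake*. The *loss* of $m\in\Delta(Z)$ is $L(m)=\sum_zm(z)\gamma(z)$.

The conclusion of EP's Proposition 1 is that $L(m)=0$. We model uncertainty about payoffs as in their Section 4.3, by putting the payoff in the state.

**Definition 3.** An MDP is *payoff-recording* if $S=Y\times R$, where $R\subset[0,1]$ is finite and contains $0$ and $1$, the position of $(y,r)$ is $y$, and $\pi(z,(y',r'))=r'$. For $z=(y,x)$, we write $\tau_z$ for the point mass on $(y,1)$.

Thus $\tau_z$ delivers the highest payoff and leaves the position unchanged. Every finite MDP has a payoff-recording version: the old states become positions, and $R$ consists of $0$, $1$ and the values of $\pi$. Values and gaps are unaffected. In this version every $Q_z$ has a zero entry, since each next position comes with only one payoff.

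## 3 Subjective Markov decision processes with a budget of digits

### 3.1 Setup

A subjective MDP, written SMDP$(Q,\Theta)$, is an MDP together with a family $\{Q^\theta:\theta\in\Theta\}\subset\mathcal E$. Let $\mathrm{KL}(q,p)=\sum_s q(s)\ln(q(s)/p(s))$, and let $\|q-p\|$ be total variation distance. Pinsker's inequality states that $\mathrm{KL}(q,p)\ge2\|q-p\|^2$. The weighted divergence is
$$K(m,\theta)=\sum_zm(z)\,\mathrm{KL}(Q_z,Q^\theta_z),$$
and its minimizers over $\Theta$ are the *best fits* given $m$.

**Definition 4.** A distribution $m\in\Delta(Z)$ is a *Berk-Nash equilibrium* if there is $\mu\in\Delta(\Theta)$ such that

(i) every row in the support of $m$ is optimal in the MDP with transition function $\bar Q^\mu=\int Q^\theta\mu(d\theta)$;

(ii) $\mu$ is concentrated on the best fits given $m$;

(iii) if $z\sim m$ and $s'\sim Q_z$, then $y(s')$ is distributed as the marginal of $m$ on $Y$.

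These distributions are the marginals on $Z$ of the equilibria defined by EP. By their Theorem 1, an equilibrium exists whenever $\Theta$ is finite and all its transition probabilities are positive. Both families constructed below are of this kind.

We first record the benchmark.

**Proposition 1.** *Consider a payoff-recording MDP. Suppose the family is a product over rows of compact sets, and the set for $(y,x)$ contains the point mass on $(y,0)$. Then every stationary distribution of every strategy is a Berk-Nash equilibrium. In particular, this holds for the correctly specified family $\mathcal E$.*

*Proof.* Given $\sigma$, choose the model that minimizes divergence on each row of $\sigma$ and puts mass one on $(y,0)$ in every other row $(y,x)$. This is a best fit. If $v\ge0$ is the value of $\sigma$ in this model, a deviation at $y$ is worth $\delta v(y)\le v(y)$. ∎

### 3.2 Digit budgets

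Let $G_b$ be the set of distributions on $S$ whose entries are positive multiples of $2^{-b}$. These sets increase with $b$. The *rounding error* of $q\in\Delta(S)$ is
$$e_b(q)=\min_{g\in G_b}\mathrm{KL}(q,g).$$
Let $D_b(s')\in G_b$ give probability $2^{-b}$ to each state other than $s'$.

A *budget* is an integer $B>N^2(2+\log_2n)$. Put
$$b_j=\lfloor B/j\rfloor\quad(1\le j\le N),\qquad a=\lfloor B/(2N)\rfloor,\qquad \rho=n2^{-a}.$$
Then $2^a\ge2n$ and $b_N\ge2a$.

**Definition 5.** In a payoff-recording MDP, a *theory* in $\Theta_B$ specifies a nonempty set $A\subset Z$ of *described* rows and an element of $G_{b_{|A|}}$ for each of them. Every other row $(y,x)$ takes the *default* $D_a((y,1))$.

The described rows share the $B$ binary places equally. The family depends on neither $Q$ nor $\delta$, and it becomes dense in $\mathcal E$ as $B$ grows.

**Definition 6.** The budget *binds* at $Q$ if $e_{b_1}(Q_z)<e_{b_2}(Q_z)<\dots<e_{b_N}(Q_z)$ for every $z$.

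In words, the digits released by dropping one row can always be put to use on another.

**Lemma 1.** *(i) If $2^b\ge2n$, then $e_b(q)\le2n2^{-b}$ for all $q$.*

*(ii) Every budget binds at every $Q$ whose rows each have a zero entry.*

*(iii) Almost every $Q$ is* typical, *meaning that it is strictly positive and that, for some $C$ and all large $b$,*
$$b^{-4}4^{-b}\le e_b(Q_z)\le C4^{-b}\quad\text{for all }z.$$
*All sufficiently large budgets bind at a typical $Q$.*

*Proof.* See Appendix A.1.

### 3.3 Equilibrium

Call $P\in\mathcal E$ *$\xi$-optimistic* if each $P_z$ is within distance $\xi$ of the line segment joining $Q_z$ to $\tau_z$. This property is preserved by averaging.

**Lemma 2.** *Consider a payoff-recording MDP at which the budget binds, and any $m\in\Delta(Z)$. Every best fit $\theta\in\Theta_B$ describes only rows with $m(z)>0$. Moreover, $Q^\theta$ is $\rho$-optimistic and $K(m,\theta)\le2\rho^2$.*

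*Proof.* See Appendix A.2.

**Theorem 1.** *Consider a payoff-recording MDP at which the budget $B$ binds. Every Berk-Nash equilibrium of SMDP$(Q,\Theta_B)$ satisfies*
$$L(m)\le\varepsilon_B:=\frac{2n}{1-\delta}\,2^{-\lfloor B/(2N)\rfloor}.$$
*In particular, the bound holds for every budget in the payoff-recording version of every finite MDP. It also holds for all large budgets at almost every $Q\in\mathcal E$.*

*Proof.* See Appendix A.3.

By Lemma 2, the agent's belief about each row is close to a mixture of the truth and the default. The truly optimal strategy does at least as well under such a mixture as it does in reality, so she cannot much underestimate what is attainable. Her belief also fits the rows she uses. By stationarity, she therefore cannot much overestimate what she earns on average. Since she believes she is optimizing, what she earns is close to what is attainable.

### 3.4 Known payoffs

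Now let $\pi$ be arbitrary and leave the state space as it is. The most favorable next state then depends on the value function, so we let each theory compute its own defaults.

**Definition 7.** A theory in $\Theta'_B$ specifies a *reference strategy* $\sigma$, a set $A$ of described rows that contains the rows of $\sigma$, and

- an element of $G_{b_{|A|}}$ for each row of $\sigma$;
- an element of $G_a$ for each other row in $A$;
- a default $D_a(s')$ for each $z\notin A$, where the *target* $s'$ maximizes $\pi(z,s')+\delta v(y(s'))$ to within $1/B$.

Here $v$ is the value of $\sigma$ according to the theory.

**Theorem 2.** *Fix any $\pi$ and $\delta$. For almost every $Q$ there is a constant $C$ such that, for all large $B$, every Berk-Nash equilibrium of SMDP$(Q,\Theta'_B)$ assigns probability at most $C4^{-B/N}$ to mistakes.*

*Proof.* See Appendix A.4.

The difficulty is that an equilibrium belief averages several theories. Defaults that are optimistic relative to different value functions need not remain so when averaged. The extra precision given to the reference strategy resolves this. Every best fit must choose a reference strategy that the agent actually uses, so all best fits compute their defaults from nearly the same values.

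### 3.5 The need for misspecification

The families above are finite, so they are misspecified at almost every $Q$. Up to a vanishing share of environments, this is unavoidable.

**Proposition 2.** *In the payoff-recording setting, let $\Theta^1,\Theta^2,\dots$ be compact subsets of $\mathcal E$. Suppose that, for almost every $Q$, the largest equilibrium loss in SMDP$(Q,\Theta^k)$ tends to zero. Then the measure of $\Theta^k$ tends to zero.*

*Proof.* See Appendix A.5.

## 4 Examples

### 4.1 A two-armed bandit

**MDP.** There is one position, $R=\{0,1\}$, and there are two arms. Suppose $Q$ is typical and arm 1 has the higher probability of success.

**SMDP.** A theory in $\Theta_B$ either describes both arms to $\lfloor B/2\rfloor$ places, or describes one arm to $B$ places and assigns the other the default $D$, which almost always succeeds.

**Equilibrium.** Let $B$ be large, let $p$ be the frequency of arm 2, and define $p_B$ by
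$$\frac{p_B}{1-p_B}=\frac{e_{b_2}(Q_1)-e_{b_1}(Q_1)}{\mathrm{KL}(Q_2,D)-e_{b_2}(Q_2)}.$$
If $p<p_B$, every best fit describes only arm 1 and so favors arm 2. If $p>p_B$, every best fit describes arm 2 and favors arm 1. At $p_B$ both kinds of theory fit best, and a suitable mixture makes the agent indifferent.

The equilibrium is therefore unique, and $p_B=2^{-B+O(\log B)}$ by Lemma 1(iii). Under the unrestricted model, always choosing the worse arm is an equilibrium.

### 4.2 Learning by doing

**MDP.** Positions $0,\dots,k$ measure skill with a new technology. The old technology pays $1/2$ and resets skill to $0$. Below skill $k$, the new technology pays $0$ and raises skill by one. At skill $k$, it pays $3/4$ and preserves skill. Suppose $\kappa:=\frac34\delta^k-\frac12>0$, so that the new technology is always optimal.

**Equilibrium.** Under the unrestricted model, using the old technology forever is an equilibrium, and no position other than $0$ is visited. Under $\Theta_B$, Theorem 1 applies because transitions are deterministic. The old technology has a gap of at least $\kappa$ at each position, so its frequency is at most $\varepsilon_B/\kappa$ in every equilibrium. The budget thus produces exploration even when the gain appears only after $k$ consecutive sacrifices.

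## 5 Learning foundation

Throughout this section the MDP is payoff-recording.

### 5.1 Bayesian learning with a digit budget

The agent has a prior $\mu_0$ and a posterior $\mu_t$ in period $t$. As in EP, she solves
$$W(y,\mu)=\max_x\sum_{s'}\bar Q^\mu_{(y,x)}(s')\{\pi((y,x),s')+\delta W(y(s'),\mu')\},\tag{1}$$
where $\mu'$ is the posterior after observing $s'$. Equivalently, $W(y,\mu)$ is the highest expected discounted payoff from a history-dependent plan when the model is drawn once from $\mu$. A policy function is *optimal* if it always selects maximizers in (1). Let $z_t=(y_t,x_t)$ be the row used in period $t$.

The equilibrium in Section 4.1 is supported by theories that disagree about an arm in use. Weak identification therefore fails, and EP's Theorems 2 and 3 do not apply. We bound the loss directly.

**Theorem 3.** *Suppose the budget $B$ binds at $Q$. For every full-support prior on $\Theta_B$ and every optimal policy function, almost surely*
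$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\gamma(z_t)\le\varepsilon_B.$$

*Proof.* See Appendix A.6.

### 5.2 Complete learning

We now replace the budget with a price on digits.

**Definition 8.** Consider theories that specify a precision $b$ with $2^{\lceil\sqrt b\rceil}\ge2n$, a possibly empty set $A\subset Z$, and an element of $G_b$ for each row in $A$. Every other row $(y,x)$ takes the default $D_{\lceil\sqrt b\rceil}((y,1))$. The *digit prior* gives each such theory probability proportional to
$$2^{-b(1+n|A|)}.$$

The exponent counts $b$ symbols to announce the precision and $nb$ digits for each described row. The weights are summable because $|G_b|\le2^{b(n-1)}$. Let $M_T$ be the number of mistakes before period $T$. If some row is a mistake, let $\gamma_*$ be the smallest positive gap.

**Theorem 4.** *Suppose no $Q_z$ belongs to the countable set $\bigcup_bG_b$. For every $\delta\in[0,1)$ at which some row is a mistake, and every optimal policy function, an agent with the digit prior satisfies, almost surely,*
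$$\limsup_{T\to\infty}\frac{M_T}{\ln T}\le\frac{256\,N(nN+3)}{(1-\delta)^5\gamma_*^3}.$$

*Proof.* See Appendix A.7.

The hypothesis holds for almost every $Q$, and for the payoff-recording version of every finite MDP. Every theory of a given precision is eventually rejected, so the posterior moves toward greater precision. This raises the price of describing a row. An action that is no longer tried eventually reverts to its default, whatever the finite record against it. The price rises slowly, so logarithmically many trials suffice to keep an action accurately described.

The digit prior has full support in $\mathcal E$ but is concentrated on a countable set. Some such singularity is necessary.

**Theorem 5.** *Fix $\delta\in[0,1)$, an optimal policy function, and a prior on $\mathcal E$ that is not singular with respect to Lebesgue measure. For a set of environments of positive measure, $\liminf_T T^{-1}\sum_{t<T}\gamma(z_t)>0$ with positive probability.*

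*Proof.* See Appendix A.8.

This is Rothschild's argument in a form suited to our comparison. An agent who learns everything stops experimenting. But if she may stop trying an action when it is bad, she may also stop when it is good.

### 5.3 Discussion

*The two ingredients.* Adding optimistic models to a product family does not remove the bad equilibria of Proposition 1. Mixing a prior density with optimistic atoms does not escape Theorem 5. The charge for digits is what makes the default prevail on untried rows, and the optimism of the default is what makes this useful. We do not claim that the simplifications people actually use have optimistic defaults.

*The value of experimentation.* EP show that $W(y,\mu)$ can fall below the value computed with the belief fixed at $\mu$. This causes no difficulty here. The truly optimal strategy does well under all the relevant theories at once, and so it bounds $W$ from below.

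*Scope.* Theorems 3 and 4 are asymptotic and pathwise. They do not bound the expected number of mistakes, and we do not claim that the logarithmic rate is best possible. We have not proved a learning theorem for the family $\Theta'_B$.

## 6 Conclusion

An unrestricted model lets the agent believe anything about what she does not try. A model with limited precision makes such beliefs compete for digits with her description of what she does try. With an optimistic default, this competition makes all Berk-Nash equilibria nearly optimal, under the conditions of Theorems 1 and 2. A suitable simplification can thus take the place of identification.

## A Appendix

### A.1 Proof of Lemma 1

(i) The positive integers $\lfloor(2^b-n)q(s)\rfloor+1$ sum to at most $2^b$. Increase one of them until the sum is $2^b$, and divide by $2^b$. This gives $g\in G_b$ with $g\ge(1-n2^{-b})q$. Hence
$$\mathrm{KL}(q,g)\le-\ln(1-n2^{-b})\le2n2^{-b}.$$

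(ii) Suppose $q$ has a zero entry. By Jensen's inequality, every $g\in G_b$ satisfies
$$\mathrm{KL}(q,g)\ge-\ln g(\operatorname{supp}q)\ge2^{-b}.$$
For $2\le j\le N$,
$$b_{j-1}-b_j\ge B/N^2-1>\log_2(2n).\tag{2}$$
Therefore $e_{b_{j-1}}(q)\le2n2^{-b_{j-1}}<2^{-b_j}\le e_{b_j}(q)$.

(iii) The $g$ constructed in (i) satisfies $\|g-q\|\le n2^{-b}$ and $g\ge q/2$. If $q$ is strictly positive, then
$$\mathrm{KL}(q,g)\le\sum_s\frac{(q(s)-g(s))^2}{g(s)}\le C4^{-b}.$$

Under Lebesgue measure, a fixed coordinate of $q$ has a bounded density. It lies within $b^{-2}2^{-b}$ of a multiple of $2^{-b}$ with probability $O(b^{-2})$. By the Borel-Cantelli lemma, for almost every $q$ this happens for only finitely many $b$. Pinsker's inequality then gives the lower bound. The two bounds and (2) imply that large budgets bind. ∎

### A.2 Proof of Lemma 2

Let $\theta$ be a best fit with described set $A$, and suppose $z_0\in A$ has $m(z_0)=0$. There are two cases.

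Suppose $A$ contains a row of positive weight. Remove $z_0$ from $A$, and describe each remaining row of $A$ by a best approximation in $G_{b_{|A|-1}}$. Because the budget binds, the divergence on each of these rows strictly falls. The other terms of $K$ are unchanged.

Suppose instead that $A$ contains no row of positive weight. Pick $z_1$ with $m(z_1)>0$, and describe only $z_1$. Its default belongs to $G_a\subset G_{b_N}$, so its divergence falls from at least $e_{b_N}(Q_{z_1})$ to $e_{b_1}(Q_{z_1})$. The other terms are again unchanged.

In both cases $K$ strictly falls, a contradiction. Every described row therefore has positive weight and must be a best approximation at its precision. By Lemma 1(i), its divergence is at most
$$\max_ze_{b_N}(Q_z)\le2n4^{-a}\le2\rho^2.\tag{3}$$
So it is within $\rho$ of $Q_z$. Each default is within $\rho$ of $\tau_z$, and hence $Q^\theta$ is $\rho$-optimistic.

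Finally, let $\theta^\circ$ describe all rows by best approximations. By (3), $K(m,\theta)\le K(m,\theta^\circ)\le2\rho^2$. ∎

### A.3 Proof of Theorem 1

Let $V^\sigma_P$ be the value of strategy $\sigma$ under $P$. Let $\sigma^*$ be an optimal strategy under $Q$.

**Claim A.** *(i) If $0\le v\le H$, then $|J_z(p,v)-J_z(q,v)|\le H\|p-q\|$.*

*(ii) The values of any plan under $P$ and $P'$ differ by at most $H^2\max_z\|P_z-P'_z\|$, where the maximum is over the rows the plan can use.*

*(iii) In a payoff-recording MDP, if $P$ is $\xi$-optimistic, then $V_P^{\sigma^*}\ge V-\xi H^2$.*

*Proof.* Part (i) holds because the integrand lies in $[0,H]$.

For (ii), let $d$ be the maximum. The two processes can be coupled so that they separate within $t+1$ transitions with probability at most $(t+1)d$. The values then differ by at most $\sum_t\delta^t(t+1)d=H^2d$.

For (iii), let $z=(y,\sigma^*(y))$. Then $J_z(Q_z,V)=V(y)$ and $J_z(\tau_z,V)=1+\delta V(y)\ge V(y)$. By linearity and (i), $J_z(P_z,V)\ge V(y)-\xi H$. Iterating this inequality gives the result. ∎

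Let $m$ be an equilibrium with belief $\mu$. Put $P=\bar Q^\mu$, and let $u$ be the value function under $P$. By Lemma 2, $P$ is $\rho$-optimistic, so $u\ge V-\rho H^2$. By convexity, Pinsker's inequality and Lemma 2,
$$\sum_zm(z)\|P_z-Q_z\|\le\int\sqrt{K(m,\theta)/2}\,\mu(d\theta)\le\rho.$$

For $z=(y,x)$ in the support of $m$, optimality gives $u(y)=J_z(P_z,u)$. Consequently
$$\gamma(z)=(V-u)(y)-\delta\sum_{s'}Q_z(s')(V-u)(y(s'))+J_z(P_z,u)-J_z(Q_z,u).$$
Average this with respect to $m$, and use stationarity and Claim A(i):
$$L(m)\le(1-\delta)\sum_{y,x}m(y,x)(V-u)(y)+H\rho\le2H\rho=\varepsilon_B.$$
The last two assertions of the theorem follow from Lemma 1(ii) and (iii). ∎

### A.4 Proof of Theorem 2

Fix a typical $Q$. The letter $C$ denotes constants that may depend on the primitives but not on $B$ or $m$. All limits are taken as $B\to\infty$, uniformly over equilibria and best fits. Put
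$$c_z=e_a(Q_z),\qquad \eta=\max_ze_{b_N}(Q_z).$$
For large $B$, we have $a^{-4}4^{-a}\le c_z\le C4^{-a}$ and $\eta\le C4^{-b_N}\le C16^{-a}$.

Let $m$ be an equilibrium. For a strategy $\sigma$, let $K_\sigma$ be the sum of $m(z)c_z$ over the rows that do not belong to $\sigma$. A theory with reference strategy $\sigma$ has $K\ge K_\sigma$, because all its other rows lie in $G_a$. The best such theory with $A=Z$ has $K\le K_\sigma+\eta$. Thus a best fit $\theta$ with reference strategy $\sigma$ satisfies
$$K_\sigma\le K(m,\theta)\le\min_{\sigma'}K_{\sigma'}+\eta.\tag{4}$$

*Step 1: reference rows have weight at least $1/(Ca^4)$.* Fix $y$ and let $x$ maximize $m(y,x)$. Stationarity and strict positivity of $Q$ give $m(y,x)\ge1/C$. Apply (4) to the strategy that chooses $x$ at $y$ and agrees with $\sigma$ elsewhere:
$$m(y,\sigma(y))\,c_{(y,\sigma(y))}\ge m(y,x)\,c_{(y,x)}-\eta.$$
The bounds on $c_z$ and $\eta$ give the assertion.

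*Step 2: reference rows are accurate, and default rows are rare.* By (4), $K(m,\theta)-K_\sigma\le\eta$. This difference is a sum of nonnegative terms: $m(z)\mathrm{KL}(Q_z,Q^\theta_z)$ for reference rows, and $m(z)(\mathrm{KL}(Q_z,Q^\theta_z)-c_z)$ for the others.

By Step 1, each reference row is within $Ca^2\sqrt\eta=o(1/B)$ of the truth. Also, $\mathrm{KL}(Q_z,D_a(s'))\to\infty$ for every $s'$. So, for large $B$, every default row has $m(z)\le\eta$.

*Step 3: the admissible targets.* By Step 2 and Claim A(ii), the theory assigns $\sigma$ the value $V^\sigma_Q+o(1/B)$. There are finitely many strategies and rows. Hence, for large $B$, the admissible targets for $z$ are exactly the maximizers of
$$\pi(z,s')+\delta V^\sigma_Q(y(s')).\tag{5}$$
The same is true if the reference rows are replaced by best approximations at any precision $b_j$.

*Step 4: all described rows are accurate.* Suppose $z_0\in A$ has zero weight. By Step 1, it is not a reference row. Give it an admissible default, and replace the reference rows by best approximations at precision $b_{|A|-1}$. The other defaults remain admissible by Step 3. Since the budget binds, $K$ strictly falls, a contradiction.

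Every described row thus has positive weight. A described row outside $\sigma$ does not affect which defaults are admissible, so it must be a best approximation in $G_a$. All described rows are therefore within $o(1)$ of the truth.

*Step 5: the agent's values are nearly correct.* Let $P=\bar Q^\mu$ be the equilibrium transition function, and let $u$ be its value function. Call $z$ *frequent* if $m(z)>\eta$. By Steps 2 and 4, a frequent row is described accurately by every best fit, so $\|P_z-Q_z\|=o(1)$.

Let $\sigma$ be the reference strategy of any best fit $\theta$. Its rows are frequent by Step 1, and so they are optimal under $P$. Thus
$$u=V_P^\sigma=V_Q^\sigma+o(1)\le V+o(1).$$

Each row of $Q^\theta$ is within $o(1)$ either of $Q_z$ or of a point mass on a maximizer of (5). In both cases $J_z(Q^\theta_z,u)\ge J_z(Q_z,u)-o(1)$. Averaging over $\mu$ gives, for every $z=(y,x)$,
$$u(y)\ge J_z(P_z,u)\ge J_z(Q_z,u)-o(1).$$
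Iterating along $\sigma^*$ yields $u\ge V-o(1)$. Hence $u=V+o(1)$.

A frequent row satisfies $u(y)=J_z(P_z,u)$, so its gap is $o(1)$. Gaps take finitely many values, so for large $B$ its gap is zero. Mistakes therefore have total probability at most $N\eta\le C4^{-B/N}$. ∎

### A.5 Proof of Proposition 2

Suppose infinitely many $\Theta^k$ have measure at least $c>0$. Choose $\xi>0$ such that the environments in which some row has mean payoff above $1-2\xi$ have measure less than $c/2$.

For each of these $k$, there are a strategy $\sigma$ and a compact set $E_k\subset\Theta^k$, of measure at least $c/(2|X|^{|Y|})$, on which $\sigma$ is optimal and all mean payoffs are at most $1-2\xi$. Let $E'_k$ consist of the environments that agree with some member of $E_k$ on the rows of $\sigma$ and have mean payoff at least $1-\xi$ on every other row. By Fubini's theorem, the measure of $E_k'$ is bounded away from zero, uniformly in $k$.

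Take $Q\in E_k'$ and a stationary distribution $m$ of $\sigma$. The matching member of $E_k$ has zero divergence and makes $\sigma$ optimal, so $m$ is an equilibrium. By stationarity,
$$L(m)=(1-\delta)\sum_{y,x}m(y,x)V(y)-\sum_{z,s'}m(z)Q_z(s')\pi(z,s').$$
The first term is at least $1-\xi$, since the agent could always avoid the rows of $\sigma$. The second is at most $1-2\xi$. Thus $L(m)\ge\xi$.

By the reverse Fatou lemma, the environments that lie in infinitely many $E_k'$ have positive measure. This contradicts the hypothesis. ∎

### A.6 Proof of Theorem 3

Let $E_t$ denote true expectation given the history up to and including $x_t$. Define
$$F_t=W(y_t,\mu_t)-V(y_t),\qquad p_t=\bar Q^{\mu_t}_{z_t},\qquad d_t=\|p_t-Q_{z_t}\|.$$

**Claim B.** *Suppose the prior is concentrated on strictly positive models. Under an optimal policy function,*
$$F_t+\gamma(z_t)\le\delta E_tF_{t+1}+Hd_t.\tag{6}$$
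*If $\mu_t$ gives probability at least $1-\alpha$ to $\xi$-optimistic models, then*
$$F_t\ge-\xi H^2-\alpha H.\tag{7}$$

*Proof.* The integrand in (1) lies in $[0,H]$. Replacing $p_t$ by $Q_{z_t}$ gives
$$W(y_t,\mu_t)\le E_t[\pi(z_t,s_{t+1})+\delta W(y_{t+1},\mu_{t+1})]+Hd_t.$$
Subtract the identity $V(y_t)-\gamma(z_t)=E_t[\pi(z_t,s_{t+1})+\delta V(y_{t+1})]$ to obtain (6). For (7), the agent can follow $\sigma^*$ forever. Apply Claim A(iii) to the optimistic models, and use nonnegativity of payoffs for the others. ∎

Let $m_t$ be the empirical distribution of $z_0,\dots,z_{t-1}$. By the strong law for bounded martingale differences, almost surely, for every $\theta\in\Theta_B$,
$$\sum_{i<t}\ln\frac{Q_{z_i}(s_{i+1})}{Q^\theta_{z_i}(s_{i+1})}=tK(m_t,\theta)+o(t).\tag{8}$$

Suppose $Q^\theta$ is not $\rho$-optimistic. By Lemma 2, the continuous function $m\mapsto K(m,\theta)-\min_{\theta'}K(m,\theta')$ is positive on the compact set $\Delta(Z)$. By (8), $\mu_t(\theta)\to0$. Since $\Theta_B$ is finite, (7) gives $\liminf_tF_t\ge-\rho H^2$.

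Next, with $\theta^\circ$ as in Appendix A.2, Bayes' rule gives
$$\prod_{t<T}p_t(s_{t+1})\ge\mu_0(\theta^\circ)\prod_{t<T}Q^{\theta^\circ}_{z_t}(s_{t+1}).$$
By (3) and (8),
$$\sum_{t<T}\ln\frac{Q_{z_t}(s_{t+1})}{p_t(s_{t+1})}\le2\rho^2T+o(T).$$
The summands are bounded, because every entry of $p_t$ is at least $2^{-B}$. The strong law lets us replace them by their conditional means $\mathrm{KL}(Q_{z_t},p_t)$. Pinsker's and Jensen's inequalities then give $\limsup_TT^{-1}\sum_{t<T}d_t\le\rho$.

Finally, sum (6) and apply the strong law to $F_{t+1}-E_tF_{t+1}$:
$$\sum_{t<T}\gamma(z_t)\le-(1-\delta)\sum_{t<T}F_t+H\sum_{t<T}d_t+o(T)\le2H\rho T+o(T).\qquad∎$$

### A.7 Proof of Theorem 4

Let $\nu_t(z)$ count the uses of $z$ before period $t$, and let $\hat q_{t,z}$ be the empirical distribution of the states that followed them. We may generate these states from an i.i.d. sequence with law $Q_z$, fixed in advance for each row. We work on the event of probability one on which all $N$ sequences obey the strong law. Up to a factor that does not depend on $\theta$, the likelihood is
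$$\Lambda_t(\theta)=\exp\Big\{-\sum_z\nu_t(z)\,\mathrm{KL}(\hat q_{t,z},Q_z^\theta)\Big\},$$
where unused rows contribute zero.

*Step 1: rows used logarithmically often are predicted accurately.* Fix $\xi>0$ and put $C_\xi=2(nN+3)/\xi^2$. We show that, for all large $t$,
$$\nu_t(z)\ge C_\xi\ln t\quad\Longrightarrow\quad\mu_t\{\theta:\|Q^\theta_z-Q_z\|>\xi\}\le1/t.\tag{9}$$

Consider the theory that describes every row at precision $\lceil\log_2t\rceil$, using best approximations of the empirical distributions. Its prior probability is at least a constant times $t^{-(nN+1)}$. By Lemma 1(i), it has $\Lambda_t\ge e^{-2n}$. Therefore every set $E$ of theories satisfies
$$\mu_t(E)\le Ct^{nN+1}\sup_{\theta\in E}\Lambda_t(\theta).$$

For large $t$, the premise of (9) implies $\|\hat q_{t,z}-Q_z\|\le\xi/2$. Every theory with $\|Q^\theta_z-Q_z\|>\xi$ then has $\Lambda_t\le\exp(-\nu_t(z)\xi^2/2)\le t^{-(nN+3)}$. This proves (9).

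*Step 2: the precision diverges.* Fix $k$. All rows of all theories with $b\le k$ lie in the finite set $G_k$, which contains no $Q_z$. Choose $\xi$ smaller than the distance from every $Q_z$ to $G_k$. The most frequently used row has $\nu_t(z)\ge t/N$. Applying (9) to that row gives $\mu_t(b\le k)\to0$.

*Step 3: for every $\xi>0$, the posterior probability of $\xi$-optimistic theories tends to one.* Defaults are within $\xi$ of $\tau_z$ when $b$ is large. By Step 2, it suffices to show that $\mu_t(E_z)\to0$ for each $z$, where
$$E_z=\{\theta:z\in A,\ \|Q^\theta_z-Q_z\|>\xi\}.$$

Conditional on $b$, the rows are independent under the prior, and hence under the posterior. The prior weight of the default is $1$, and that of each description is $2^{-nb}$. The prior odds that a row is described are thus at most $2^{-b}$.

Suppose $z$ is used only $\ell<\infty$ times in total. Its observations have likelihood at least $2^{-\ell\lceil\sqrt b\rceil}$ under the default, and at most $1$ under any description. For all $t$, therefore,
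$$\mu_t(E_z\mid b)\le2^{-b+\ell\lceil\sqrt b\rceil}.$$
This bound vanishes as $b\to\infty$, so Step 2 gives $\mu_t(E_z)\to0$.

Suppose instead that $\nu_t(z)\to\infty$. Choose a closed ball $O$ of positive radius in the relative interior of $\Delta(S)$ on which $\mathrm{KL}(Q_z,\cdot)\le\xi^2/4$. For all large $b$, this ball contains at least a fixed fraction $\phi>0$ of $G_b$. For all large $t$, the divergence $\mathrm{KL}(\hat q_{t,z},g)$ is at most $\xi^2/3$ when $g\in O$, and at least $\xi^2/2$ when $\|g-Q_z\|>\xi$. Hence, uniformly over large $b$,
$$\mu_t(E_z\mid b)\le\phi^{-1}\exp(-\nu_t(z)\xi^2/6).$$
Step 2 again gives $\mu_t(E_z)\to0$.

*Step 4: counting mistakes.* Set $\xi=\gamma_*/(8H^2)$ and $c=2\xi H^2=\gamma_*/4$. Let $U_t$ be the indicator of the event $\nu_t(z_t)<C_\xi\ln t$.

For all large $t$, Step 1 gives $d_t\le2\xi+U_t$, while Step 3 and (7) give $F_t\ge-c$. Put $\Phi_t=\max\{F_t-c,0\}\in[0,H]$. Since $2\xi H=(1-\delta)c$, inequality (6) implies
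$$F_t-c+\gamma(z_t)\le\delta E_t\Phi_{t+1}+HU_t.$$

If $z_t$ is a mistake, the left side is at least $\Phi_t-2c+\gamma(z_t)\ge\Phi_t+\gamma(z_t)/2$. If it is not, we may take the positive part of the left side, because the right side is nonnegative. In either case, for all large $t$,
$$\Phi_t+\tfrac12\gamma(z_t)\le\delta E_t\Phi_{t+1}+HU_t.\tag{10}$$

Let $\Sigma_T=\sum_{t<T}E_t\Phi_{t+1}$. The martingale $\sum_{t<T}\Phi_{t+1}-\Sigma_T$ has predictable quadratic variation at most $H\Sigma_T$. Almost surely, a square-integrable martingale converges if this variation stays bounded, and is of smaller order than the variation otherwise (Williams, 1991, Sections 12.13–12.14). Since $\delta<1$, it follows that
$$\sum_{t<T}\Phi_t\ge\delta\Sigma_T-O(1),$$
where the $O(1)$ term depends on the path.

Each row contributes at most $C_\xi\ln T+1$ to $\sum_{t<T}U_t$. Summing (10) therefore gives
$$\gamma_*M_T\le\sum_{t<T}\gamma(z_t)\le2HNC_\xi\ln T+O(1).$$
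Substituting $C_\xi=128(nN+3)H^4/\gamma_*^2$ completes the proof. ∎

### A.8 Proof of Theorem 5

The prior gives positive probability to strictly positive environments, so Bayes' rule applies after every history. Let $\mathbf P_Q$ be the law of the history in environment $Q$. Let $I$ be the event that every row is used infinitely often.

*Step 1: almost every environment has a mistake.* Fix a strategy $\sigma$ and a row $z=(y,x)$ with $x\ne\sigma(y)$. If there are no mistakes, then $J_z(Q_z,V_Q^\sigma)=V_Q^\sigma(y)$. The value $V_Q^\sigma$ does not depend on $Q_z$. The left side is affine in $Q_z$, and it increases when probability moves from $(y,0)$ to $(y,1)$. By Fubini's theorem, the equation holds only on a null set.

*Step 2: $\mathbf P_Q(I)=0$ on a set of positive Lebesgue measure.* Draw $Q$ from $\mu_0$ and then the history from $\mathbf P_Q$. On $I$, the environment is almost surely the limit of the empirical transition frequencies, so it is determined by the history. By martingale convergence, $\mu_t$ converges weakly to the point mass on $Q$, almost surely on $I$.

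By Claim A(ii), the value of each action in (1) then converges to its true value. Any mistake is therefore eventually abandoned, which is incompatible with $I$. Thus $\mathbf P_Q(I)=0$ for $\mu_0$-almost every $Q$ that has a mistake. The assertion follows from Step 1, because $\mu_0$ is not singular.

*Step 3: changing one row.* By Step 2, there are a row $z=(y,x)$, an integer $k$, and a set of strictly positive environments of positive measure on which the event
$$E=\{z\text{ is used at most }k\text{ times}\}$$
has positive probability. Take $Q$ in this set, and let $Q'$ be strictly positive and agree with $Q$ outside $z$. Comparing the probabilities of finite histories with at most $k$ uses of $z$, and passing to the limit, gives
$$\mathbf P_{Q'}(E)\ge\big(\min_sQ'_z(s)\big)^k\,\mathbf P_Q(E)>0.$$

As $Q'_z\to\tau_z$, the value of position $y$ tends to $H$. Every other action at $y$ has a fixed mean payoff below $1$, so its value stays bounded away from $H$. Thus, for a nonempty open set of $Q'_z$, all actions other than $x$ are mistakes at $y$.

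Because $Q'$ is strictly positive, position $y$ is almost surely visited with positive lower frequency. On $E$, the lower limit of the average loss is then positive. By Fubini's theorem, the environments $Q'$ with this property have positive measure. ∎
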